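# Testing Regression Models With Fewer Regressors Than Separation Allows

Claude

*Autonomous unpublished manuscript*

## 1 INTRODUCTION

A recursive regression model for $X_1,\dots,X_n$ asserts that certain coefficients vanish when each variable is regressed on all earlier ones. Its directed acyclic graph (DAG) $D$ has an arrow $j\to i$ for each coefficient left free. By a *pair* $(i,j)$ we mean two nonadjacent nodes with $i>j$. We write $r_{ij\cdot Z}$ for the coefficient of $X_j$ in the regression of $X_i$ on $X_j$ and $X_Z$.

Pearl and Meshkat [1999] test such a model through one hypothesis $r_{ij\cdot Z}=0$ per pair, where $Z$ is a d-separator whose members lie closer to $i$ than $j$ does. All schemes built on partial correlations share one limitation: they must condition, for each pair, on at least $\kappa_{ij}$ variables, the size of a smallest d-separator.

We show that this bound can be beaten by an unbounded factor. The idea is to treat the variables omitted from a test as if they were latent. The remaining variables may then obey an identity among regression coefficients even when none of their partial correlations vanishes.

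Fix a pair $(i,j)$ and a set $Z$ of other nodes. Put $T=Z\cup\{i,j\}$ and call the nodes outside $T$ *unused*. The *blocks* of a node set $R$ are the connected components of the graph on $R$ that keeps only the arrows with unused tails. Starting with all nodes in $R$, alternate two steps, beginning with the first:

- **Drop.** Remove every node that has no directed path inside $R$ (possibly of length zero) to a member of $\{i,j\}\cap R$.
- **Hold.** Remove every node outside the block of $i$.

Stop as soon as $R$ contains neither $j$ nor a child of $j$. If this ever happens, $Z$ *resolves* the pair, and the number of hold steps is its *depth*. Every d-separator resolves its pair, but much smaller sets may do so too.

Section 3 attaches to a resolving set a statistic $t_{ij\cdot Z}$, computed by regressions within $T$. It also defines auxiliary statistics called *checks*, each of which involves one more variable.

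**Resolving Procedure (RP)**

1. Fix an integer $K\ge0$. Rank the node sets by increasing size, breaking ties in any fixed way.
2. For each pair with $\kappa_{ij}\le K$, let $Z_{ij}$ be its first d-separator in the ranking, and test $r_{ij\cdot Z_{ij}}=0$.
3. For every other pair, choose any resolving set $Z_{ij}$ of ancestors of $i$ or $j$, and test that $t_{ij\cdot Z_{ij}}$ and its checks vanish. If $|Z_{ij}|<K$, omit the checks of the first hold step.

We prove that these tests are equivalent to the model for every positive definite covariance matrix, with no distance condition and no faithfulness assumption. We also prove a converse: a set of variables is certain to expose a wrongly omitted arrow only if it resolves the corresponding pair.

## 2 AN EXAMPLE

Let $m\ge5$, and take the $n=2m+3$ nodes $x,u_1,\dots,u_m,v_1,\dots,v_m,w,y$, in this order, with arrows

$$x\to v_s,\quad u_s\to v_s,\quad u_s\to y\quad(1\le s\le m),\qquad v_1\to\cdots\to v_m\to w\to y .$$

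All nodes are ancestors of $y$. The moral graph contains the $m+1$ internally disjoint paths $x-u_s-y$ and $x-v_m-w-y$, so $\kappa_{yx}=m+1$. Every basis of partial correlations therefore requires a regression with at least $(n+1)/2$ regressors.

Now write $v=v_m$ and take $Z=\{v,w\}$. The first hold step removes $x$ and $w$. The next drop step removes all the $v_s$, which are the children of $x$. Thus $Z$ resolves $(y,x)$ with depth one. The resulting test is

$$t_{yx\cdot vw}=r_{yx\cdot vw}+r_{yv\cdot xw}\,r_{vx}=0. \tag{1}$$

To see that the model implies (1), write $X_y=aX_w+\zeta$ and $X_v=\tau X_x+\eta$, where $\zeta$ and $\eta$ are uncorrelated with $X_x$ and with the error of $w$. The regression of $X_y$ on $X_x,X_v,X_w$ has the form $aX_w+\theta(X_v-\tau X_x)$. Hence the statistic in (1) equals $-\theta\tau+\theta\tau$.

Each pair $(y,v_s)$ is separated by the at most five neighbors of $v_s$ in the moral graph. Every remaining pair is separated by at most three parents. With $K=5$, RP thus yields one test per pair, and no regression has more than **six** regressors, however large $n$ is.

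## 3 THEORETICAL BACKGROUND

All covariance matrices are positive definite. Our statements concern covariances only, so we may take the variables to be centered and Gaussian. The model $M(D)$ consists of the covariance matrices of the systems

$$X_v=\sum_{u\in pa_v}a_{vu}X_u+\epsilon_v$$

with independent errors. We write $D_W$ and $\Sigma_W$ for restrictions to a node set $W$. The set $An(A)$ of ancestors of $A$ includes $A$, and $W$ is *ancestral* if $An(W)=W$. The *moral graph* joins two nodes if they are adjacent or have a common child. We use two standard facts.

**(F1)** $Z$ d-separates $i$ from $j$ if and only if $\mathrm{Cov}(X_i,X_j\mid X_Z)=0$ throughout $M(D)$ [Verma and Pearl, 1988; Geiger and Pearl, 1990].

**(F2)** $Z$ d-separates $i$ from $j$ if and only if it separates them in the moral graph of $An(Z\cup\{i,j\})$ [Lauritzen et al., 1990].

By (F2), a d-separator remains one when intersected with $An(i,j)$. In particular, the smallest d-separators lie in $An(i,j)$.

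**Definition 1 (basis)** *A basis is a set of equations that hold together exactly on $M(D)$, and of which no proper subset has this property.*

This extends the notion of Pearl and Meshkat to equations other than zero partial correlations. We measure a test by the number of variables whose covariances it uses. A test on $q$ variables needs at most $q-1$ regressors, and nothing is gained in this measure by splitting a large regression into small ones.

The limitation stated in Section 1 is easily verified. Let $\Sigma^{ij}$ be the identity matrix with entries $(i,j)$ and $(j,i)$ changed to $1/2$. It lies outside $M(D)$, yet all its partial correlations between any other two nodes vanish. A basis of partial correlations must therefore contain some $\rho_{ij\cdot Z}=0$, and (F1) forces $|Z|\ge\kappa_{ij}$.

**Definition 2 (statistic and checks)** *Let $Z$ resolve $(i,j)$. Start with $S=\Sigma_T$ and follow the steps of Section 1.*

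- *At a drop step, delete from $S$ the rows and columns of the dropped nodes.*
- *At a hold step, use $S$ to regress each of its variables on all its earlier variables. Replace the equation of each newly held node by $X_v=\epsilon_v$ with unit variance, keeping all other coefficients and residual variances. Let $S$ be the covariance matrix of the new system.*

*The statistic $t_{ij\cdot Z}$ is the coefficient of $X_j$ in the regression of $X_i$ on all other variables of the final $S$.*

*Each unused node $k$ removed at a hold step contributes one check to that step. Start from $\Sigma_{T\cup\{k\}}$, carry out the same preceding steps, and take the coefficient of $X_k$ in the regression of $X_i$ on all other variables of the resulting matrix.*

In Section 2, holding $x,w$ and then dropping $v$ produces (1).

Let $\nu_{ij}$ be the size of a smallest resolving set, and let $\nu=\max\nu_{ij}$. Smallest resolving sets lie in $An(i,j)$, because the first drop step discards all other nodes. Lemma 3 below gives $\nu_{ij}\le\kappa_{ij}$.

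**Theorem 1** *Let $B$ be any list of tests produced by RP for a DAG $D$.*

*(a) A covariance matrix belongs to $M(D)$ if and only if it passes every test in $B$.*

*(b) Suppose that smallest resolving sets are used. With $K=\nu+1$, each test for $(i,j)$ involves at most $\min(\kappa_{ij},\nu+1)+2$ variables. With $K=0$, each involves at most $\nu_{ij}+3$.*

*(c) If all sets chosen in step 3 have depth one and fewer than $K$ members, then $B$ is a basis with exactly one test per pair.*

*(d) At any depth, one test per pair suffices if the equations are examined in order. If the first $i-1$ equations fit, one can select, from the covariances of $X_1,\dots,X_{i-1}$ alone, $i-1-|pa_i|$ tests in $B$ that are together equivalent to the restrictions on the $i$-th equation. For almost all parameters of the earlier equations, the selection needs no checks.*

Any basis of partial correlations needs at least $\kappa_{ij}+2$ variables for the pair $(i,j)$. Thus RP with $K=\nu+1$ is no worse on any pair, and Section 2 shows that its largest test can be smaller by a factor of order $n$.

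For the converse, let $D^+$ be $D$ with the arrow $j\to i$ added. Say that a set $T$ *exposes* this arrow if no member of $M(D^+)$ with $a_{ij}\ne0$ agrees on $T$ with a member of $M(D)$.

**Theorem 2** *A set $T$ exposes $j\to i$ if and only if it contains $i$ and $j$, and $Z=T\setminus\{i,j\}$ resolves $(i,j)$. In that case $t_{ij\cdot Z}=a_{ij}$ throughout $M(D^+)$.*

Hence a test of any form that always detects this arrow, when it is the only error in the model, needs at least $\nu_{ij}+2$ variables. The statistic $t_{ij\cdot Z}$ attains this number, and one further variable suffices to test the whole model.

The bases of Shipley [2000] and the Markov properties of Kang and Tian [2009] and Lauritzen and Sadeghi [2018] consist of conditional independencies. So do the tests obtained from the separator algorithms of van der Zander et al. [2019]. On a DAG, all are subject to the bound $\kappa_{ij}$.

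The identities we use are known from latent variable models. Equation (1) is the linear form of the constraint of Robins [1986] and Verma and Pearl [1990]. The alternation of drop and hold steps comes from Tian and Pearl [2002] and underlies the nested Markov model [Richardson et al., 2023]. Failure to resolve corresponds to the "dense connection" of Shpitser et al. [2018], who also showed that linear models obey the nested constraints. Shpitser et al. [2009] used such constraints to test individual edges when latent variables are present. Our main contribution is to show that these constraints, taken on small margins that vary from pair to pair, imply the entire fully observed model.

Theorem 2 has precedents in [Evans, 2021], for unrestricted latent variables, and in [Drton et al., 2011], for global identifiability with freely correlated errors. Here the omitted variables are scalar and must obey $D$, which calls for a separate construction.

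## 4 PROOF OF THEOREM 1

The first lemma is a linear version of the factorization of Tian and Pearl [2002].

**Lemma 1** *Consider a recursive system with independent errors on a set $U$. Let $O,F\subseteq U$, and suppose that every arrow between $F$ and $U\setminus F$ has its tail in $O$. Replace the equation of each $v\in F$ by $X_v=\epsilon_v$ with unit variance. Then the new covariance matrix of $X_O$ is obtained from the old one by holding $F\cap O$ as in Definition 2.*

**Proof:** In either system, eliminating the variables outside $O$ gives

$$X_v=\sum_{u\in O,\ u<v}\lambda_{vu}X_u+\eta_v\qquad(v\in O). \tag{2}$$

The $\lambda_{vu}$ and $\eta_v$ are built from the equation of $v$ and the equations of nodes that reach $v$ by a directed path meeting $O$ only at $v$. By hypothesis, these nodes lie on the same side of the partition $(F,U\setminus F)$ as $v$. Hence $\eta_{O\cap F}$ and $\eta_{O\setminus F}$ are independent.

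The variables $X_u$ with $u\in O$, $u<v$, span the same space as the corresponding $\eta_u$. For $v\in O\setminus F$, the regression of $X_v$ on them is therefore

$$\sum_u\lambda_{vu}X_u+E[\eta_v\mid \eta_u:\ u\in O\setminus F,\ u<v].$$

Express these $\eta_u$ through $X_O$ by (2). The regression coefficients and the residual variance then depend only on equations outside $F$, so they are the same in both systems. For $v\in O\cap F$, the new $X_v$ has unit variance and is independent of all earlier variables. ∎

For the next two lemmas fix a pair $(i,j)$ and put $W=An(i,j)$. This is the set left by the first drop step, and $i$ is its last node. Write the regression of $X_i$ on the other variables of $W$ as

$$X_i=\sum_{k\in W\setminus i}b_kX_k+e. \tag{3}$$

Call $k$ an *intruder* if $k\notin pa_i$ and $b_k\neq0$.

**Lemma 2** *Suppose that $\Sigma_{W\setminus i}\in M(D_{W\setminus i})$ and that $Z$ resolves $(i,j)$.*

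*(a) The checks of the first hold step all vanish if and only if $b_k=0$ for every unused node $k$ removed at that step.*

*(b) If all checks vanish and no intruder comes after $j$, then $t_{ij\cdot Z}=b_j$.*

*(c) If there is no intruder other than possibly $j$, then all checks vanish.*

**Proof:** Let $H$ be the set of nodes of $T$ held so far, and put $U=R\cup H$. As long as the checks encountered vanish, we maintain a recursive system on $U$, with independent errors, such that:

1. $X_h=\epsilon_h$ for $h\in H$.
2. $pa_v\subseteq U$ for all $v\in R$, and each $v\in R\setminus i$ has its original equation.
3. $X_i=\sum_{k\in U\setminus i}b'_kX_k+e'$ for some coefficients $b'$.
4. For $T'=T$, and for $T'=T\cup\{k\}$ with $k\in R$, the steps so far transform $\Sigma_{T'}$ into the covariance matrix of $X_{T'\cap U}$.

After the first drop step these properties hold with $b'=b$.

*A later drop step.* Let $N$ be the set removed. It contains neither $i$ nor $j$, and none of its nodes is a parent in $D$ of a node remaining in $R$. Among the remaining equations, its variables can therefore occur only in that of $i$. Substitute their equations there, from last to first, and absorb their errors into $e'$. The joint law of the remaining variables is unchanged, so properties 1–4 persist.

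*A hold step.* Let $F$ be the set removed and $R'$ the block of $i$. Put $F_0=F\setminus T$ and $Y=(T\cap U)\setminus i$. The sets $F_0$, $R'\setminus T$ and $Y$ partition $U\setminus i$.

In the system on $U\setminus i$, no node of $F_0$ is adjacent to, or shares a child with, a node of $R'\setminus T$. Indeed, held nodes have no parents, so either relation would put the two nodes in one block of $R$. Thus $X_{F_0}$ and $X_{R'\setminus T}$ are independent given $X_Y$, and

$$\mathrm{Cov}(X_{F_0},X_i\mid X_Y)=\mathrm{Cov}(X_{F_0}\mid X_Y)\,b'_{F_0}. \tag{4}$$

By property 4, the check for $k\in F_0$ is $\mathrm{Cov}(X_k,X_i\mid X_Y)/\mathrm{Var}(X_k\mid X_Y)$. The matrix on the right of (4) is positive definite. So the checks of this step all vanish exactly when $b'_{F_0}=0$. At the first hold step, this proves (a).

If $b'_{F_0}=0$, then every arrow of the system between $F$ and $U\setminus F$, including those into $i$, has its tail in $T$. Apply Lemma 1 with $O=T'\cap U$. In the new system the nodes of $F_0$ are isolated, and we discard them. Properties 1–4 persist, and the remaining entries of $b'$ are unchanged.

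For (c), observe that no member of $pa_i\cup\{j\}$ ever belongs to $N$ or to $F_0$. If $b$ is supported on $pa_i\cup\{j\}$, no substitution alters it, and $b'_{F_0}=0$ at every hold step.

For (b), we claim that at all times $b'_j=b_j$, and $b'_k=0$ for every nonparent $k>j$. Only drop steps need attention. A dropped node is a nonparent different from $j$, so it precedes $j$ if its coefficient is nonzero. Substituting its equation affects only still earlier nodes, which proves the claim.

At the end, $j\in H$ and $j$ has no child of $D$ in $R$. Hence $X_j$ is independent of $X_{U\setminus\{i,j\}}$ and $e'$. Its coefficient in the final regression is $b'_j=b_j$. ∎

**Lemma 3** *Let $Z\subseteq W\setminus\{i,j\}$, and let $F$ be the set removed at the first hold step.*

*(a) If $k\in F$ is unused, then $(i,k)$ is a pair and $\kappa_{ik}\le|Z|+1$.*

*(b) If $j\in F$ and $j$ has no child in $W$, then $\kappa_{ij}\le|Z|$.*

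*(c) If $Z$ d-separates $i$ from $j$, then it resolves $(i,j)$ and $t_{ij\cdot Z}=r_{ij\cdot Z}$.*

**Proof:** Consider two neighbors in the moral graph of $W$, each of them unused or childless in $W$. The arrows that join them, directly or through a common child, have unused tails. So they lie in one block.

Since $i$ is childless in $W$, a moral path from $i$ that avoids $Z\cup\{j\}$ stays in the block of $i$. If $j$ is childless too, the same holds for paths that avoid only $Z$. Now (F2) gives (a) and (b).

For (c), suppose that the block of $i$ contains $j$ or a child of $j$. Then $D_W$ has a path from $j$ to $i$ on which no arrow has its tail in $Z$. Each node of $Z$ on this path is a collider, and can be bypassed in the moral graph. This contradicts (F2). So the process stops at the first hold step, which does not alter the equation of $i$. ∎

**Proof of Theorem 1:** (a) If $\Sigma\in M(D)$, all tests are passed, by (F1) and Lemma 2(b, c).

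Conversely, suppose that all tests are passed but $\Sigma\notin M(D)$. Choose a minimal ancestral set $W$ with $\Sigma_W\notin M(D_W)$, and let $i$ be its last node. By minimality, $\Sigma_{W\setminus i}\in M(D_{W\setminus i})$. The regression (3), taken on this $W$, therefore has an intruder.

*Case 1: some $j\in W\setminus i$ has no child in $W$.* Then $(i,j)$ is a pair. The set $W\setminus j$ is ancestral, so it fits its model. Thus the residual of $X_i$ on its parents is uncorrelated with $X_{W\setminus\{i,j\}}$. The orthogonal complement of these variables in the span of $X_{W\setminus i}$ is spanned by the error $\epsilon_j$. Hence

$$X_i=\sum_{k\in pa_i}a_kX_k+\beta\epsilon_j+e. \tag{5}$$

There is an intruder, so $b_j=\beta\ne0$. The vector $b$ is supported on $pa_i\cup pa_j\cup\{j\}$. Consequently no intruder comes after $j$, and minimality gives $W=An(i,j)$.

Suppose $\kappa_{ij}\le K$, and put $Z=Z_{ij}\subseteq W\setminus\{i,j\}$. Deleting $\beta\epsilon_j$ from (5) gives a member of $M(D_W)$. By (F1),

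$$\mathrm{Cov}(X_i,X_j\mid X_Z)=\beta\,\mathrm{Cov}(\epsilon_j,X_j\mid X_Z)=\beta\,\mathrm{Var}(\epsilon_j)\neq0,$$

contrary to the test in step 2.

Suppose instead that $\kappa_{ij}>K$. If the first checks were omitted, then $|Z_{ij}|<K$, and Lemma 3(b) places $j$ in the block of $i$ at the first hold step. All unused parents of $i$ and $j$ lie in that block too. By Lemma 2(a), the omitted checks vanish. So all checks vanish in any event, and Lemma 2(b) gives $t_{ij\cdot Z_{ij}}=\beta\ne0$, a contradiction.

*Case 2: $i$ is the only childless node of $W$.* Then $An(i,k)=W$ for every $k\in W\setminus i$. We first show that

$$b_k=0\quad\text{for every pair }(i,k)\text{ with }k\in W\text{ and }\kappa_{ik}\le K. \tag{6}$$

If not, choose a counterexample $k$ whose separator $Z=Z_{ik}$ is ranked earliest. Let $C$ be the component of $k$ after $Z$ is deleted from the moral graph of $W$. Then $i\notin C$. Since $W\setminus i$ fits its model, $X_C$ is independent of $X_{W\setminus(C\cup Z\cup\{i\})}$ given $X_Z$. Therefore

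$$b_C^{\top}\,\mathrm{Cov}(X_C\mid X_Z)\,b_C=\sum_{l\in C}b_l\,\mathrm{Cov}(X_l,X_i\mid X_Z). \tag{7}$$

Every $l\in C$ is d-separated from $i$ by $Z$, so $(i,l)$ is treated in step 2 and $Z_{il}$ is ranked no later than $Z$. If $Z_{il}=Z$, the covariance in the $l$-th term was tested and is zero. If $Z_{il}$ is earlier, then $b_l=0$ by the choice of $k$. Thus (7) vanishes, and positive definiteness gives $b_C=0$. This contradiction proves (6). (Complementary zeros in a covariance matrix and its inverse play a similar role in [Boege et al., 2023].)

Now let $j$ be the last intruder. By (6), $(i,j)$ is treated in step 3. If its first checks were omitted, then $|Z_{ij}|+1\le K$, and they vanish by Lemma 3(a), (6) and Lemma 2(a). Lemma 2(b) then gives $t_{ij\cdot Z_{ij}}=b_j\neq0$. This contradiction proves (a).

(b) Step 2 uses $\kappa_{ij}+2$ variables and applies when $\kappa_{ij}\le K$. Step 3 uses at most $\nu_{ij}+3$ variables and applies when $\kappa_{ij}>K$. Both bounds follow.

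(c) All checks are omitted, leaving one test per pair. Starting from a submatrix of $\Sigma^{ij}$, the operations of Definition 2 never create a correlation between two nodes other than $i$ and $j$. So $\Sigma^{ij}$ passes the tests of all other pairs, and the test for $(i,j)$ cannot be removed.

(d) Fix the covariances of $X_1,\dots,X_{i-1}$, and let $b$ now be the coefficient vector of $X_i$ on all these variables. In Definition 2, the part of $S$ that does not involve $i$ evolves independently of $b$. The coefficient vector of $X_i$ is linear in $b$ after the first drop step. It is unchanged by hold steps and is transformed linearly by later drop steps. Hence every statistic attached to a pair $(i,j)$ is a linear form in $b$.

Apply (a) to the subgraphs on $\{1,\dots,i-1\}$ and $\{1,\dots,i\}$. It shows that the common kernel of these forms consists exactly of the vectors supported on $pa_i$. The forms thus span a space of dimension $i-1-|pa_i|$, and any maximal independent subfamily is the required selection.

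Finally, exclude the checks. The remaining forms define a square matrix on the nonparent coordinates of $b$, rational in the earlier parameters. When $X_1,\dots,X_{i-1}$ are independent with unit variances, the form for $(i,j)$ is $b_j$, so this matrix is the identity. Its determinant is therefore nonzero almost everywhere. ∎

## 5 PROOF OF THEOREM 2

If $Z$ resolves $(i,j)$, Lemma 2(b, c) gives $t_{ij\cdot Z}=a_{ij}$ on $M(D^+)$. This statistic depends only on $\Sigma_T$, so $T$ exposes the arrow. If $T$ omits $i$ or $j$, then $\Sigma^{ij}$ agrees on $T$ with the identity matrix, so $T$ does not expose it.

It remains to treat a set $Z$ that does not resolve the pair. The process then reaches a set $R\subseteq An(i,j)$ that neither step changes. This set is a single block, each of its nodes has a directed path inside $R$ to $\{i,j\}\cap R$, and it contains $j$ or a child of $j$.

Let $G$ be the graph on $R$ formed by the arrows with unused tails. It is connected, and its childless nodes are exactly $T\cap R$. Put $Y=(T\cap R)\setminus i$. Take a system on $G$ with variables $X^\circ_v$, coefficients $a_{vu}$ and errors $\epsilon_v$. Write the residual of $X_i^\circ$ on $X^\circ_Y$ as

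$$\xi=\sum_{v\in R}g_v\epsilon_v .$$

*The parameters can be chosen so that every $g_v$ is nonzero.* Each $g_v$ is rational in the parameters, so it suffices to show that none vanishes identically. Give $v$ a new parent $v^*$. In the enlarged graph every node is an ancestor of $Y\cup\{i\}$, and some path joins $v^*$ to $i$. The nodes of $Y$ on this path are childless, hence colliders, and can be bypassed in the moral graph. By (F1) and (F2), $\mathrm{Cov}(X^\circ_{v^*},\xi)\ne0$ for some parameters. Absorb the contribution of $v^*$ into $\epsilon_v$. This gives a system on $G$ in which that covariance equals $g_v\mathrm{Cov}(X^\circ_{v^*},\epsilon_v)$, so $g_v\neq0$.

Fix such parameters. The residual $\xi$ is $X^\circ_i$ plus a combination of $X_Y^\circ$, and the nodes of $Y$ are childless in $G$. Comparing coefficients of the linearly independent $X_v^\circ$ gives the identity of linear forms

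$$\sum_{v\in R}g_v\Big(x_v-\sum_{u\to v\text{ in }G}a_{vu}x_u\Big)=x_i+\sum_{u\in Y}g_ux_u. \tag{8}$$

We now build a system $X$ on $D$. Keep the coefficients and errors of $G$, and let the variables outside $R$ be independent errors. For each $u\in Y\setminus j$, choose a child $u^+\in R$ and give $u\to u^+$ the coefficient $g_u/g_{u^+}$. (This choice of ratios follows Lemma 4 of Drton et al. [2011].) If $j\notin R$, also choose a child $j^+\in R$ and give $j\to j^+$ the coefficient 1. Set all other coefficients to zero.

Express $\xi=\sum g_v\epsilon_v$ through the new variables. By (8), the added arrows cancel every term $g_uX_u$ with $u\in Y\setminus j$. What remains is

$$X_i=\gamma X_j+\xi,$$

where $\gamma=-g_j$ if $j\in R$, and $\gamma=g_{j^+}$ otherwise. In both cases $\gamma\ne0$.

For $u\in Y$, eliminating the unused variables expresses $X_u$ as $X_u^\circ$ plus a combination of earlier variables in $T$. By induction, all of $X_{T\setminus i}$ lies in the span of $X_Y^\circ$ and the errors outside $R$. Hence $\xi$ is independent of $X_{T\setminus i}$.

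The variable $X_i$ enters no other equation. Replace its equation by $X_i=\gamma X_j+\epsilon'$, where $\epsilon'$ is a new error with the variance of $\xi$. The result belongs to $M(D^+)$, has $a_{ij}=\gamma\ne0$, and has the same covariances on $T$. Thus $T$ does not expose the arrow. ∎

## 6 REMARKS TOWARD EXTENDING THEOREM 1

Smallest resolving sets can be found by enumeration in time $n^{\nu+O(1)}$. There is also an explicit choice of depth one. Let $Q\subseteq An(i)\setminus\{i,j\}$ meet every directed path from $j$ to $i$, and put

$$Z=\Big(pa_j\cup Q\cup\bigcup_{q\in Q}pa_q\Big)\setminus\{j\}.$$

Each node of $Q\cup\{j\}$ is a block by itself and is held at once. No child of $j$ can then survive the next drop step. Suppose that the nodes other than $i$ have at most $d$ parents each, and that at most $s$ internally disjoint directed paths lead from $j$ to $i$. Menger's theorem gives

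$$\nu_{ij}\le d+s(d+1),$$

whatever the number of parents of $i$. Section 2, where $d=3$ and $s=1$, shows that $\kappa_{ij}$ admits no such bound.

The checks cannot always be discarded. Take a complete DAG on $1,2,3$, followed by $3\to4\to5$, and choose $K=0$, $Z_{51}=\{4\}$, $Z_{52}=\{3,4\}$ and $Z_{53}=\{1,2,4\}$. Let $X_4$ be independent of the other variables, and give $(X_1,X_2,X_3,X_5)$ the matrix in Eq. (16) of Pearl and Meshkat [1999]. In our labeling it satisfies $\rho_{51}=\rho_{52\cdot3}=\rho_{53\cdot12}=0$ and $\rho_{53}\neq0$. All the statistics $t_{ij\cdot Z_{ij}}$ then vanish, although the model is false.

Two questions remain open. First, when sets of depth greater than one are used, our fixed list may contain up to $n-1$ tests per pair. Theorem 1(d) reduces the total to one per pair, but by a selection that depends on the earlier equations. We do not know whether a fixed basis of that size always meets the bounds of Theorem 1(b).

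Second, Theorem 2 makes RP optimal, to within one variable, among schemes in which each missing arrow is exposed by some single set of variables. We have not determined whether the extra variable is needed, or whether more can be saved by letting different sets detect the same arrow at different parameter values.
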